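# The Accuracy Threshold for Learning Nash in Constrained Markov Games with an α-Potential

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how accurately a stationary Nash policy can be learned from polynomially many samples in a constrained Markov game with an α-potential. The known guarantee requires accuracy $\epsilon>4\alpha$. We give best-response dynamics, with feasible iterates, that reach every $\epsilon>\alpha$. When the α-potential is linear in occupancy measures, a damped step goes below α and reaches every $\epsilon>(1-\frac1{SA})\alpha$, for $S$ states and $A$ actions per agent. Two unconditional lower bounds show how little room remains. With only two actions and a linear α-potential, accuracy $(1-S^{-c})\alpha$ can require $2^{\Omega(S^c)}$ samples, for an absolute constant $c>0$. Hence no constant below 1 can replace the factor 4. With a single state, the threshold between polynomial and exponential sample complexity is exactly $(1-\frac1A)\alpha$.**

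## I. Introduction

In a Markov game, several agents steer a common random state while pursuing their own discounted rewards. Safety requirements and resource budgets add constraints that depend on the actions of all agents. We consider agents who do not know the dynamics but can query a simulator. We ask for the best accuracy at which they can learn a feasible Nash policy from polynomially many samples.

A potential function makes such learning tractable, both without constraints [2], [3] and with coupled constraints [4], [5]. Near-potential games [6] and Markov α-potential games [7] allow the potential to misstate each unilateral gain by up to α. A maximizer of an α-potential is an α-Nash policy [7], and learning guarantees carry a residual error that depends on α. Recent bounds for decentralized learning without constraints have a fractional power of α in general, and a term linear in α for potentials generated by a stage function [8]. With constraints, Das and Eksin [1] prove that sequential best responses reach every $\epsilon>4\alpha$, given a feasible starting policy and a probably approximately correct (PAC) solver for constrained Markov decision processes (MDPs). We know of no guarantee for these games below α.

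On the negative side, Rubinstein [9] proves an exponential query lower bound for many-player games at a small constant accuracy. For two-action graphical games, the computational threshold is $1/2$ [10]. Deng et al. [11] amplify conditional computational hardness to every accuracy below 1, using large action sets.

Here we first lower $4\alpha$ to α, which only takes a tighter version of the argument in [1]. We then cross α for linear α-potentials, by combining a damped step with a logarithmic barrier that all agents share (Theorem 1). Next we show that the constant 1 is optimal in Markov games even with two actions, and that the margin below α must shrink polynomially with $S$ (Theorem 2). Finally, we show that our threshold is exact for one state (Theorem 3).

Several ingredients have precedents. The update order comes from [1], [3], [4]. Damping is the idea behind the Frank–Wolfe method and conservative policy iteration [12], and a policy log-barrier is used for Markov potential games in [13]. Our lower bounds reduce from the fixed-point problem of [9]. Their decoders amplify hardness over several rounds, as the filter of [11] does. They also use the representation of a number by binary agents [14], replication of agents [15], locality-sensitive hashing [16], and the Johnson bound from coding theory.

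*Notation:* We write $[k]=\{1,\dots,k\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. The span of a function is $\operatorname{sp}(F)=\sup F-\inf F$. Vector inequalities are entrywise. The notation $x\pm e$ denotes a number in $[x-e,x+e]$, and $\tilde O$ hides logarithms of all parameters, including $1/\delta$.

## II. Constrained Markov games

### A. Game definition

There are $n$ agents and $S$ states. Each agent has $A\ge2$ actions; smaller action sets can be padded with copies of an action. At state $s$, the joint action $a$ gives rewards $r_i(s,a)\in[-1,1]$, costs $c_j(s,a)\in[0,1]$ for $j\in[k]$, and a next state drawn from $P(\cdot|s,a)$. The discount factor is $\gamma\in(0,1)$. We put
$$H=1/(1-\gamma),\qquad m=SA .$$
Policies are stationary, and agents randomize independently. The costs are known. One *sample* is a call to an oracle that takes $(s,a)$ and returns the rewards and a next state.

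### B. Value functions

Let $V_i^s(\pi)=\mathbb E_\pi[\sum_{t\ge0}\gamma^tr_i(s^t,a^t)\mid s^0=s]$, and define $U_j^s(\pi)$ in the same way from $c_j$. As in the analysis of [1], an initial state $s_0$ is fixed, and we omit the superscript $s_0$. A distribution $\mu$ in the superscript denotes the average over $s\sim\mu$. A profile is *feasible* if $U_j(\pi)\le\beta_j$ for all $j$, where $\beta_j\in(0,H]$.

### C. The α-potential

**Definition 1** *A function $\Phi^s(\pi)$ is an α-potential if, for all $s,i,\pi,\pi_i'$,*
$$\big|\big(\Phi^s(\pi_i',\pi_{-i})-\Phi^s(\pi)\big)-\big(V_i^s(\pi_i',\pi_{-i})-V_i^s(\pi)\big)\big|\le\alpha. \tag{1}$$
*It is linear if, for each $i$ and $\pi_{-i}$, there is a function $\phi(s,a_i)$ such that $\Phi^s(\pi)-\mathbb E_\pi[\sum_t\gamma^t\phi(s^t,a_i^t)\mid s^0=s]$ is independent of $\pi_i$ for every $s$.*

**Remark 1** Every exact potential is linear. So is every *stage* α-potential, meaning the discounted value of some function $\phi(s,a)$. In particular, the team value in a perturbed team game is linear. When $S=1$, linearity is no restriction. Indeed, averaging (1) over pure profiles shows that $\mathbb E_{a\sim\pi}\Phi(a)$ is a stage α-potential with the same α.

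**Assumption 1** *The game has an α-potential, and α is known.*

The function $\Phi$ itself need not be known.

### D. Solution concept

**Definition 2** *A feasible profile $\pi$ is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if $V_i(\pi_i',\pi_{-i})\le V_i(\pi)+\epsilon$ for every $i$ and every feasible $(\pi_i',\pi_{-i})$.*

Every feasible profile is a $2H$-NE, so we take $\epsilon\le2H$.

## III. Damped best-response dynamics

### A. The constrained MDP sub-problem

We use the Slater condition of [1], [4].

**Assumption 2** *There is a known $\zeta\in(0,H]$ such that, for every $i$ and $\pi_{-i}$, some $\pi_i$ satisfies $U_j(\pi_i,\pi_{-i})\le\beta_j-\zeta$ for all $j$.*

Let $\mu$ put mass $1-\lambda$ on $s_0$ and spread mass $\lambda$ uniformly over all states. Fixing $\pi_{-i}$ leaves agent $i$ with an MDP, whose kernel we denote by $P_i$. A policy $\psi$ in this MDP has occupancy measure
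$$x^\psi(s,a_i)=(1-\gamma)\sum_t\gamma^t\,\mathbb P[s^t=s,\ a^t_i=a_i\mid s^0\sim\mu].$$
These measures are probability vectors, and they form the polytope
$$X=\Big\{x\ge0:\ \sum_{a}x(s,a)=(1-\gamma)\mu(s)+\gamma\sum_{s',a'}P_i(s|s',a')x(s',a')\ \ \forall s\Big\}.$$
The *policy of* $x\in X$ plays in proportion to $x(s,\cdot)$, and uniformly where this vector vanishes. Its occupancy measure is $x$. The values $V_i^\mu$ and $U_j^\mu$ are linear on $X$. These facts are standard [17].

To estimate this MDP, agent $i$ takes $N$ samples at each $(s,a_i)$, drawing $a_{-i}\sim\pi_{-i}(\cdot|s)$ afresh each time. Hats denote quantities in the resulting empirical model. Let $\hat x_i$ be the empirical occupancy measure of the agent's current policy. The agent solves a linear program to obtain
$$\hat y_i\in\arg\max\{\hat V_i(y):y\in\hat X,\ \hat U_j(y)\le\beta_j-b\ \ \forall j\},\qquad \Delta_i=\hat V_i(\hat y_i)-\hat V_i(\hat x_i). \tag{2}$$

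### B. Algorithm 1 and its parameters

We treat two cases. In each, $\alpha_*$ is the accuracy threshold, $\eta=\epsilon-\alpha_*$, and $b=\eta\zeta/(20H)$.

| | (i) any α-potential | (ii) linear α-potential |
|---|---|---|
| threshold $\alpha_*$ | $\alpha$ | $(1-1/m)\alpha$ |
| step $\tau$ | $1$ | $\eta/(16\epsilon)$ |
| smoothing $\lambda$ | $0$ | $b/(8H)$ |
| model error $\nu$ | $b/(4H^2)$ | $\tau\eta\lambda/(128SH^3)$ |
| iterations $T$ | $1+\lfloor12nH/\eta\rfloor$ | $1+\lfloor 8nH(6+4\log(Hm/\lambda^2))/(\tau\eta)\rfloor$ |

We take $N=\lceil C_0\nu^{-2}(S+\log(nm(k+1)T/\delta))\rceil$, where $C_0$ is a large absolute constant.

**Algorithm 1** Damped Best-Response Dynamics

1. Start from the uniform profile. Agent 1 solves (2) and adopts the policy of $(1-\frac b{4H})\hat y_1+\frac b{4H}\hat x_1$. Call the resulting profile $\pi^0$.
2. For $t=1,\dots,T$:
   - Each agent $i$ estimates a fresh model against $\pi^{t-1}_{-i}$ and solves (2).
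   - If $\max_i\Delta_i\le\epsilon-\eta/4$, return $\pi^{t-1}$.
   - Otherwise, one agent with the largest $\Delta_i$ adopts the policy of $(1-\tau)\hat x_i+\tau\hat y_i$. Call the resulting profile $\pi^t$.

## IV. Analysis of Damped Best-Response

**Theorem 1 (Main Result)** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. In each case below, with probability at least $1-\delta$, every iterate $\pi^t$ of Algorithm 1 is strictly feasible and the algorithm returns an $\epsilon$-NE.*

*(i) The α-potential is arbitrary and $\eta=\epsilon-\alpha>0$. The algorithm uses $O(nH/\eta)$ iterations and*
$$\tilde O\Big(\frac{n^2S^2AH^7}{\zeta^2\eta^3}\Big)\ \text{samples}.$$

*(ii) The α-potential is linear and $\eta=\epsilon-(1-\frac1{SA})\alpha>0$. The algorithm uses $\tilde O(nH\epsilon/\eta^2)$ iterations and*
$$\tilde O\Big(\frac{n^2S^4AH^{11}\epsilon^3}{\zeta^2\eta^8}\Big)\ \text{samples}.$$

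**Remark 2** Neither a PAC solver nor a feasible starting policy is assumed. Each iteration solves $n$ linear programs in $SA$ variables. In case (ii), the bound remains polynomial at $\epsilon=\alpha$ and at $\epsilon=(1-\frac1{2SA})\alpha$. We have not optimized the exponents.

**Remark 3** When $\epsilon<\alpha$, an agent's improvement can lower $\Phi$, so $\Phi$ alone cannot measure progress. For linear $\Phi$, however, the error in (1) is close to α only if the deviation uses a state–action pair that currently has little mass. A small step toward such a deviation raises a logarithmic barrier by enough to cover the loss in $\Phi$.

We prove the theorem through four lemmas. In both cases the parameters satisfy
$$\alpha\le2\epsilon\le4H,\qquad b\le\min\{\zeta/10,\ \eta/20\},\qquad H^2\nu\le\tau b/4,\qquad 2\lambda H\le b/4. \tag{3}$$

**Definition 3** *Let $\mathcal E$ be the event that, in every model built by the algorithm, all rewards and costs have error at most $\nu$ and all transition rows have $\ell_1$ error at most $\nu$.*

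**Lemma 1** *On $\mathcal E$, every policy $\psi$ of agent $i$ satisfies $\|x^\psi-\hat x^\psi\|_1\le\gamma H\nu$. Its empirical reward and cost values are within $H^2\nu$ of the true values from $\mu$, and within $b/2$ of the true values from $s_0$.*

*Proof:* Subtracting the two flow equations gives $\|x^\psi-\hat x^\psi\|_1\le\gamma\|x^\psi-\hat x^\psi\|_1+\gamma\nu$. The value error from $\mu$ is therefore at most $H(\gamma H\nu+\nu)=H^2\nu$. Replacing $\mu$ by $s_0$ adds at most $2\lambda H$. Now apply (3). ∎

**Lemma 2** *On $\mathcal E$, problem (2) is always feasible and every $\pi^t$ is strictly feasible. A returned profile is an $\epsilon$-NE. If agent $i$ updates from $\pi$ in Step 2, then the policy $\psi$ of $\hat y_i$ satisfies*
$$V_i^\mu(\psi,\pi_{-i})-V_i^\mu(\pi)\ge\alpha_*+\eta/2. \tag{4}$$

*Proof:* The policy in Assumption 2 has empirical costs at most $\beta_j-\zeta+b/2\le\beta_j-b$, so (2) is feasible.

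We show by induction that $U_j^\mu(\pi^t)\le\beta_j-b/2$. For $t=0$, this cost is at most $(\beta_j-b)+b/4+H^2\nu\le\beta_j-b/2$. After an update it is at most
$$(1-\tau)(\beta_j-b/2)+\tau(\beta_j-b)+2H^2\nu\le\beta_j-b/2 .$$
It follows that $U_j(\pi^t)\le\beta_j-b/2+\lambda H<\beta_j$.

Take any feasible deviation of agent $i$, with true gain $g$. Mix its empirical occupancy measure with that of the Slater policy, giving the latter weight $2b/\zeta$. The mixture has empirical costs at most $\beta_j-2b+b/2$, so it is feasible for (2). Hence
$$\Delta_i\ge g-b-4Hb/\zeta\ge g-\eta/4 .$$
The stopping rule thus implies $g\le\epsilon$. If the algorithm updates instead, the left side of (4) exceeds $\epsilon-\eta/4-2H^2\nu\ge\alpha_*+\eta/2$. ∎

**Lemma 3** *Let $F$ be affine on $X$. If $x,y\in X$ and $x\ge cy$ with $c\in[0,1]$, then $|F(x)-F(y)|\le(1-c)\operatorname{sp}(F)$.*

*Proof:* If $c=1$, then $x=y$. Otherwise $x''=(x-cy)/(1-c)$ is nonnegative and satisfies the flow equations, so it lies in $X$. Moreover, $F(x)-F(y)=(1-c)(F(x'')-F(y))$. ∎

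For case (ii), let $d^\pi(s)$ be the state marginal of the occupancy measure. It is the same for all agents. For profiles with full support, define
$$R(\pi)=A\sum_s\log d^\pi(s)+\sum_{i,s,a_i}\log\pi_i(a_i|s),\qquad \Psi=\Phi^\mu+\frac{\alpha}{m^2}R .$$
Suppose that agent $i$ alone changes its policy, moving its occupancy measure from $x$ to $x'$. Since $x(s,a_i)=d^\pi(s)\pi_i(a_i|s)$, the change in $R$ is exactly
$$\sum_{s,a_i}\log\frac{x'(s,a_i)}{x(s,a_i)} . \tag{5}$$
Thus one function serves as the occupancy barrier of every agent.

**Lemma 4** *In case (ii), on $\mathcal E$, each update in Step 2 increases $\Psi$ by at least $\tau\eta/8$.*

*Proof:* All state marginals, true or empirical, are at least $\lambda/(HS)$. Since $\tau<1$, every iterate has full support. Let $x$ and $y$ be the true occupancy measures of the updating agent's current policy and of the policy of $\hat y_i$. We regard $\Psi$ as a function on the positive part of $X$.

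*The exact step.* Put $z=(1-\tau)x+\tau y$, and let $c\in(0,1]$ be the largest number with $x\ge cy$. By Definition 1, $V_i^\mu-\Phi^\mu$ is affine on $X$ with span at most α. Lemma 3 and (4) give
$$\Phi^\mu(z)-\Phi^\mu(x)\ge\tau\big[\alpha_*+\tfrac\eta2-(1-c)\alpha\big]=\tau\big[\tfrac\eta2+\alpha(c-\tfrac1m)\big].$$
Every entry of $z/x$ is at least $1-\tau$, and one entry equals $1-\tau+\tau/c$. We use $\log(1-\tau)\ge-\tau-\tau^2$, valid since $\tau\le1/16$, and $\log(1+u)\ge u/(1+u)$. These give
$$\sum\log\frac zx\ \ge\ m\log(1-\tau)+\log\Big(1+\frac\tau c\Big)\ \ge\ -m(\tau+\tau^2)+\frac{\tau}{c+\tau}.$$
Combining the two bounds by (5),
$$\frac{\Psi(z)-\Psi(x)}{\tau}\ge\frac\eta2+\alpha\Big[(c+\tau)+\frac1{m^2(c+\tau)}-\frac2m\Big]-\alpha\tau\Big(1+\frac1m\Big).$$
The bracket is nonnegative by the AM–GM inequality. Also $2\alpha\tau\le4\epsilon\tau=\eta/4$. Hence $\Psi(z)-\Psi(x)\ge\tau\eta/4$.

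*The estimation error.* Put $\iota=H^2S\nu/\lambda=\tau\eta/(128H)$. Lemma 1 and the lower bound on state marginals give $x^\psi\le(1+\iota)\hat x^\psi$ and $\hat x^\psi\le(1+\iota)x^\psi$ for every $\psi$. The true occupancy measure $x'$ of the new policy therefore satisfies
$$x'\ge\frac{(1-\tau)\hat x_i+\tau\hat y_i}{1+\iota}\ge\frac z{(1+\iota)^2}\ge(1-2\iota)z .$$
On $X$ we have $\operatorname{sp}(\Phi^\mu)\le\alpha+2H\le6H$. By Lemma 3, replacing $z$ with $x'$ lowers $\Phi^\mu$ by at most $12H\iota$. By (5), it lowers $\alpha R/m^2$ by at most $2\alpha\iota/m\le4H\iota$. The total loss is at most $16H\iota=\tau\eta/8$. ∎

### A. Proof of Main Result

*Proof:* Condition on the past when each model is drawn. Apply Hoeffding's inequality to each reward, to each cost, and to each of the $2^S$ events in each transition row. A union bound over at most $nT+1$ models gives $\mathbb P[\mathcal E]\ge1-\delta$. By Lemma 2, it remains to show that $T$ updates cannot occur on $\mathcal E$.

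Changing the agents' policies one at a time, as in [1, Lemma 1], shows that $\Phi^\mu$ has span at most $n(\alpha+2H)\le6nH$ over all profiles.

In case (i), each update raises $\Phi^\mu$ by at least $\eta/2$, by (1) and (4). Since $T\eta/2>6nH$, the algorithm returns.

In case (ii), $R\le0$ everywhere. At $\pi^0$, every state marginal and every action probability is at least $\lambda^2/(Hm)$. Therefore
$$-\frac\alpha{m^2}R(\pi^0)\le\frac{\alpha(n+1)}m\log\frac{Hm}{\lambda^2}\le4nH\log\frac{Hm}{\lambda^2}.$$
The total increase of $\Psi$ is thus at most $nH(6+4\log(Hm/\lambda^2))<T\tau\eta/8$. By Lemma 4, the algorithm returns.

The number of samples is at most $(nT+1)mN$. Substituting the parameters gives the stated bounds. ∎

## V. Optimality of the Threshold

The games in this section are unconstrained, so Assumption 2 holds with zero costs. A *learner* is any randomized algorithm that outputs an $\epsilon$-NE with probability at least $2/3$ on every game in the given family. Sample counts are worst-case, and computation is unrestricted.

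**Theorem 2** *There is an absolute constant $C$ with the following property. For every large integer $D$ and every $\sigma\in[1/D,1/2]$, there is a family of games with $A=2$, with $n,S,H\le D\sigma^{-C}$, and with a stage α-potential for $\alpha=1$, on which every learner for $\epsilon=(1-\sigma)\alpha$ needs $2^{\Omega(D)}$ samples.*

**Theorem 3** *Fix $A\ge2$ and $\sigma\in(0,1-1/A)$. For infinitely many $n$, every learner for one-state games with $n$ agents, $A$ actions, $\alpha=1$ and $\epsilon=(1-\frac1A-\sigma)\alpha$ needs $2^{\Omega(n)}$ samples. The implied constant depends on $A$ and $\sigma$.*

**Remark 4** With $\sigma$ fixed, Theorem 2 shows that the constant 1 in Theorem 1(i) is optimal. With $\sigma=1/D$ and $c=1/(C+1)$, it shows that accuracy $(1-S^{-c})\alpha$ needs $2^{\Omega(S^c)}$ samples. So the margin in Theorem 1(ii) must decay polynomially in $S$. Theorems 1(ii) and 3, together with Remark 1, give the exact threshold $(1-1/A)\alpha$ for one state.

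Symbols introduced below are local to their subsections. On $\mathbb R^D$ we use the normalized norm $\|w\|^2=\frac1D\sum_jw(j)^2$. Both proofs rest on the following result.

**Fact 1** (Rubinstein [9, Secs. 3–4]; see also [17, Sec. 1.4]) *There are absolute constants $M\ge1$ and $\epsilon_0\in(0,1)$ with the following property. Given query access to an $M$-Lipschitz map $f:[0,1]^D\to[0,1]^D$, a randomized algorithm needs $2^{\Omega(D)}$ queries to find, with probability at least $2/3$, a point $w$ with $\|f(w)-w\|\le\epsilon_0$.*

We call such a point an *approximate fixed point*.

### A. Proof of Theorem 2

We use two kinds of agents. *Choosers* earn a prize for following the right path through a binary tree. *Reporters* are rewarded for describing the choosers' policies. The right paths are computed from these reports using $f$.

Set
$$\kappa=\frac{\epsilon_0^2}4,\quad L=\Big\lceil\frac{\log(4/\sigma)}\kappa\Big\rceil,\quad Q=\Big\lceil\frac{32(2M+2)^L}{\kappa\sigma}\Big\rceil,\quad \rho=\frac{\kappa^L}{3Q},\quad J=\Big\lceil\frac{8^LQ^5}{\rho^4}\Big\rceil,\quad B=\frac{24}\sigma .$$
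The quantities $2^L,Q,1/\rho,J,B$ are all $\sigma^{-O(1)}$, and $\rho\le\sigma/96$. Let $\Theta=\{1/Q,2/Q,\dots,1\}$. A *group* is a pair $g=(j,\theta)\in[D]\times\Theta$. A *node* is a binary string $v$ of length $|v|<L$, and a *leaf* is a binary string of length $L$.

*The decoder.* Given an array $p=(p_{g,v})$ with entries in $[0,1]$, we build a leaf $\ell_g(p)$ for every group, one bit at a time. At stage $t\in[L]$, let $v_g$ be the first $t-1$ bits of the leaf of $g$, and put
$$w_t(j)=\frac1Q\sum_{\theta\in\Theta}p_{(j,\theta),\,v_{(j,\theta)}} .$$
The $t$-th bit of $\ell_{(j,\theta)}(p)$ is $\mathbf 1\{f_j(w_t)\ge\theta\}$. The decoder makes $L$ queries to $f$.

**Lemma 5** *Suppose $|p_{(j,\theta),v}-p'_{(j,\theta),v}|\le e(j)$ for all $j,\theta,v$. Then the fraction of groups with $\ell_g(p)\ne\ell_g(p')$ is at most $(M+1)^L(\|e\|+1/Q)$.*

*Proof:* Let $E_t(j)$ be the fraction of $\theta$ for which the two leaves of $(j,\theta)$ differ within the first $t$ bits. Then
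$$|w_t(j)-w_t'(j)|\le e(j)+E_{t-1}(j),\qquad E_t(j)\le E_{t-1}(j)+|f_j(w_t)-f_j(w_t')|+1/Q .$$
With $e_0=\|e\|+1/Q$, these give $\|E_t\|+e_0\le(M+1)(\|E_{t-1}\|+e_0)$. Finally, $E_0=0$ and the mean of $E_L$ is at most $\|E_L\|$. ∎

*The game.* Each group has $J$ choosers, so there are $n_c=DQJ$ in total. Each chooser owns a private state for every node $v$, and its action there appends a bit to $v$. There is one reporter for every triple $(g,v,\theta')$ with $\theta'\in\Theta$, so there are $n_r\le DQ^22^L$ reporters. There is also a *hub* state for every leaf, and $s_0$ is a hub.

Play proceeds in rounds of $L+1$ steps, each starting at a hub. At the hub all reporters play a bit, and nature selects one of three branches.

1. With probability $1-2\rho$, a uniformly random chooser walks from its root to a leaf. That leaf is the next hub.
2. With probability $\rho$, the round is idle and the next hub is uniform.
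3. With probability $\rho$, a uniformly random reporter $(g,v,\theta')$ is selected. If it played 1, the process waits $|v|$ steps. Then a uniformly random chooser of $g$ walks from $v$ to a leaf, which is the next hub. If the reporter played 0, a *bonus* $\theta'\kappa^{|v|}$ is earned, the round is idle, and the next hub is uniform.

Waiting and idling use extra states, $O(n_cL2^L)$ in total. Actions not mentioned above have no effect. The bonus in branch 3 is paid at the hub, in expectation over nature's choice. In addition, each move 1 by a chooser at a node $v$ earns a bonus $(1-\kappa)\kappa^{|v|}$. The expected total bonus of a round, given its branch, lies in $[0,1]$.

Choose $\gamma$ so that $\Gamma=\gamma^{L+1}$ satisfies $\Gamma/(1-\Gamma)=Bn_c$. Then $\Gamma\ge1/2$ and $H\le(L+1)(1+Bn_c)$. The size bounds of the theorem follow.

Every reporter receives $\rho$ times every bonus. A payment made $h$ steps into a round is multiplied by $\gamma^{-h}\le2$, so that it is discounted as if made at the hub. Let $\Phi$ be this common value of the reporters. It is the discounted value of a stage function.

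Choosers are paid only at hubs. Let $\hat p_{g,v}$ be the fraction of the $Q$ reporters $(g,v,\cdot)$ who play 1. At hub $z$, each chooser of group $g$ receives the *prize* $\mathbf 1\{\ell_g(\hat p)=z\}$. Let $u_g(z)$ be its expectation, which depends only on the reporters' policies. All rewards lie in $[0,1]$, and one sample can be simulated with $L$ queries to $f$.

*Step 1: Values at hubs.* Fix a profile, and let $K$ be the transition matrix between consecutive hubs. For either the bonus or one chooser's prize, let $y(z)$ be its expected total in a round starting at hub $z$. The hub values satisfy $W=y+\Gamma KW$.

Only branch 3 makes the rows of $K$ differ. Hence $\operatorname{sp}(KW)\le\rho\operatorname{sp}(W)$, and so $\operatorname{sp}(W)\le2\operatorname{sp}(y)$. For the bonus, $\operatorname{sp}(y)\le\rho$. Therefore
$$\operatorname{sp}(W^{\rm bonus})\le2\rho,\qquad \operatorname{sp}(W^{\rm prize})\le2,\qquad \operatorname{sp}(W^{\rm prize}-u_g)\le2\rho. \tag{6}$$
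If a deviation changes $(y,K)$ to $(y',K')$, then
$$W'-W=(I-\Gamma K')^{-1}\big[y'-y+\Gamma(K'-K)W\big]. \tag{7}$$
The inverse has row sums $Bn_c/\Gamma$. Because of branch 2, each of its entries is at least $\rho2^{-L}Bn_c$.

*Step 2: The α-potential.* For reporters, the error in (1) is zero. Consider a chooser of group $g$ who deviates, changing its leaf distribution from the root from $x$ to $x'$. In a round it is active with probability $(1-2\rho)/n_c$ through branch 1, and with probability at most $\rho/n_c$ through branch 3. By (6), every entry of $(K'-K)W^{\rm prize}$ equals $(\langle x'-x,u_g\rangle\pm6\rho)/n_c$. By (7), its gain from any hub is
$$B\big(\langle x'-x,u_g\rangle\pm6\rho\big). \tag{8}$$

For the bonus, the bracket in (7) is at most $2/n_c$ in absolute value. So $\Phi$ changes by at most $4\rho B$ at any hub. From a state inside a round, the error in (1) can be larger than at the hubs by at most $2+\rho(2+2\rho)\le3$. This accounts for the spans in (6) and for the bonus remaining in that round.

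The error in (1) is therefore at most $B(1+10\rho)+3\le\alpha:=B(1+\sigma/4)$ at every state. Dividing all rewards by this number gives $\alpha=1$. We continue in the original scale, in which
$$\epsilon=(1-\sigma)\alpha\le(1-3\sigma/4)B .$$

*Step 3: Reporters are accurate.* Fix an $\epsilon$-NE. Let $\kappa^{|v|}q_{g,v}$ be the expected bonus of a walk from $v$ by a uniformly random chooser of $g$. Let $\bar p_{g,v}$ be the probability that this random chooser plays 1 at $v$. Moves below $v$ earn at most $\kappa^{|v|+1}$ in total, so
$$q_{g,v}\in[0,1],\qquad|q_{g,v}-\bar p_{g,v}|\le\kappa. \tag{9}$$

Call the reporter $(g,v,\theta')$ *decided* if $|q_{g,v}-\theta'|\ge1/Q$. Its correct bit is then $\mathbf 1\{q_{g,v}>\theta'\}$. Given that it is selected, playing 1 instead of 0 changes the bonus plus continuation value by $\kappa^{|v|}(q_{g,v}-\theta')\pm2\rho$. Since $\kappa^L/Q=3\rho$, the correct bit is better by at least $\rho$.

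Suppose a decided reporter errs with probability $\xi$ at some hub. By (7), correcting its action at that hub gains at least
$$\rho\cdot\rho2^{-L}Bn_c\cdot\frac{\xi\rho^2}{n_r}\ \ge\ \frac{B\xi J\rho^4}{Q4^L}\ \ge\ B\xi\,2^LQ^4 .$$
Since $\epsilon\le B$, we obtain $\xi\le2^{-L}Q^{-4}$.

Fix a hub and $j\in[D]$. With probability at least $1-Q^{-2}$, no decided reporter of any group $(j,\theta)$ errs. In that case $|\hat p_{g,v}-q_{g,v}|\le2/Q$ for all these groups and all $v$. By Jensen's inequality, Lemma 5 applies to $\hat p$ and $q$ with a random vector $e$ satisfying $\mathbb E\|e\|\le3/Q$. Summing over the $2^L$ hubs gives
$$\frac1{DQ}\sum_g\sum_z\big|u_g(z)-\mathbf 1\{z=\ell_g(q)\}\big|\le\frac{4(2M+2)^L}Q\le\frac{\kappa\sigma}8 .$$
Call $g$ *good* if its inner sum is at most $\sigma/8$. By Markov's inequality, all but a fraction $\kappa$ of the groups are good.

*Step 4: Recovering a fixed point.* A chooser in a good group can deviate to the path $\ell_g(q)$. By (8), its leaf distribution $x$ satisfies
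$$1-x(\ell_g(q))-\sigma/4-6\rho\le1-3\sigma/4 ,$$
so $x(\ell_g(q))\ge\sigma/4$. Let $\xi_t$ be its probability of playing the wrong bit at the $t$-th node of this path. Then $\prod_t(1-\xi_t)\ge\sigma/4$, and therefore $\sum_t\xi_t\le\log(4/\sigma)\le\kappa L$.

Run the decoder on $q$. The mean over $\theta$ of the $t$-th bits of the leaves $\ell_{(j,\theta)}(q)$ is within $1/Q$ of $f_j(w_t)$. Hence
$$\frac1{LD}\sum_{t,j}|f_j(w_t)-w_t(j)|\le\frac1Q+\kappa+\kappa+\kappa\le\epsilon_0^2 .$$
The three terms $\kappa$ come from (9), from the groups that are not good, and from the bound on $\sum_t\xi_t$. Each summand is at most 1, so $\|f(w_t)-w_t\|^2\le\epsilon_0^2$ for some $t$.

The array $q$ is computed from the learner's output without querying $f$. A learner using $N'$ samples therefore yields an approximate fixed point from $L(N'+1)$ queries. Since $L=O(\log D)$, Fact 1 proves the theorem. ∎

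### B. Proof of Theorem 3

Put $r=\epsilon_0/4$. Choose an integer $L$ such that $\xi=\sqrt{3/L}$ satisfies $2\xi+8/L\le\sigma$. Choose integers $K$ and $Q$ with $(1-r^2/L)^K\le1/L$ and $Q\ge\max\{KL,1/r\}$. None of these depends on $D$. Let $Z=\{1/Q,\dots,1\}^{DL}$, and write its elements as $z=(z_1,\dots,z_L)$ with $z_t\in[0,1]^D$. Call $z$ and $z'$ *far* if $\|z_t-z_t'\|\ge r$ for some $t$.

*Step 1: A code.* Draw a map $h:Z\to[A]$ as follows. Compare $K$ independent uniform coordinates of $z$ with independent uniform thresholds in $[0,1]$. Apply a uniformly random function $\{0,1\}^K\to[A]$ to the outcomes. If $z$ and $z'$ have mean absolute coordinate difference $u$, then
$$\mathbb P[h(z)=h(z')]=\tfrac1A+(1-\tfrac1A)(1-u)^K .$$
Take $n_0$ to be a large constant multiple of $D$. By Hoeffding's inequality and a union bound, there are maps $h_1,\dots,h_{n_0}$ whose fraction of agreements $\operatorname{agr}(z,z')$ is within $1/L$ of this probability for every pair. Far points have $u\ge r^2/L$. Consequently,
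$$\operatorname{agr}(z,z')\le\tfrac1A+\tfrac2L\ \text{ for far pairs},\qquad 1-\operatorname{agr}(z,z')\le K\max_t\|z_t-z_t'\|+\tfrac1L\ \text{ for all pairs}. \tag{10}$$

For $x\in\Delta([A])^{n_0}$, define the score $s_x(z)=\frac1{n_0}\sum_jx_j(h_j(z))-\frac1A$. We claim that no $L$ pairwise far points can all have score above $\xi$.

To see this, let $v^z_j(a)=\mathbf 1\{a=h_j(z)\}-1/A$, and use the inner product that sums over $a$ and averages over $j$. Then $s_x(z)=\langle x,v^z\rangle$, $\langle x,x\rangle\le1$, and $\langle v^z,v^{z'}\rangle=\operatorname{agr}(z,z')-1/A$. By (10), the mean of the $L$ vectors has squared norm at most $3/L$. The Cauchy–Schwarz inequality proves the claim.

*Step 2: A decoder.* Let $\operatorname{clip}$ denote truncation to $[0,1]$. Put $\omega_1(z)=\operatorname{clip}(s_x(z)/\xi-1)$, and for $t\in[L]$ define
$$F_t(w)=\max_{z\in Z}\{2\omega_t(z)+\|w-z_t\|^2\},\qquad w_t=\arg\min_{w\in[0,1]^D}F_t(w),$$
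$$\omega_{t+1}(z)=\min\big\{\omega_t(z),\ \operatorname{clip}\big(2-\|z_t-f(w_t)\|/r\big)\big\}.$$
Let $G(x)\in Z$ be $(f(w_1),\dots,f(w_L))$ with every coordinate rounded up to the grid.

**Lemma 6** *(a) If $s_x(G(x))\ge2\xi$, then some $w_t$ is an approximate fixed point. (b) There is $\iota>0$, independent of $D$ and $f$, such that $\max_z|s_x(z)-s_{x'}(z)|\le\iota$ implies $\operatorname{agr}(G(x),G(x'))\ge1-3/L$.*

*Proof:* (a) Write $G=G(x)$. The hypothesis and $1/Q\le r$ give $\omega_t(G)=1$ for all $t$.

Suppose that for every $t$ some $z^t$ has $\omega_t(z^t)>0$ and $\|z^t_t-f(w_t)\|\ge3r$. For $t'>t$ we have $\omega_{t+1}(z^{t'})>0$, so $\|z^{t'}_t-f(w_t)\|<2r$. Then $z^1,\dots,z^L$ are pairwise far and all have score above $\xi$. This contradicts Step 1.

Hence, for some $t$, every $z$ with $\omega_t(z)>0$ has $\|z_t-f(w_t)\|<3r$. Points with $\omega_t(z)=0$ contribute at most 1 to $F_t$. Therefore
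$$2+\|w_t-G_t\|^2\le F_t(w_t)\le F_t(f(w_t))\le2+9r^2 .$$
It follows that $\|w_t-f(w_t)\|\le3r+1/Q\le\epsilon_0$.

(b) Suppose $\max_z|\omega_t(z)-\omega_t'(z)|\le e$, so that $|F_t-F_t'|\le2e$. The function $F_t(w)-\|w\|^2$ is convex. Hence $F_t(w_t')\ge F_t(w_t)+\|w_t-w_t'\|^2$, and symmetrically for $F_t'$. Adding the two inequalities gives $\|w_t-w_t'\|\le\sqrt{2e}$. Thus
$$\max_z|\omega_{t+1}(z)-\omega_{t+1}'(z)|\le\max\{e,\ M\sqrt{2e}/r\}.$$
Start this recursion at $e=\iota/\xi$. It has $L$ steps and does not involve $D$. So a small enough $\iota$ ensures $\|f(w_t)-f(w_t')\|\le1/(KL)$ for all $t$. Rounding up adds at most $1/Q$ to these distances, and (10) finishes the proof. ∎

*Step 3: The game.* The agents are pairs $(l,j)\in[J]\times[n_0]$, where $J$ is a constant fixed below. For a joint action $a$, let $x^{-l}_j(a)$ be the empirical distribution of the actions of the agents $(l',j)$ with $l'\ne l$. Set
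$$r_{l,j}(a)=(1-\gamma)\,\mathbf 1\big\{a_{l,j}=h_j\big(G(x^{-l}(a))\big)\big\}.$$
All values lie in $[0,1]$, so $\Phi=0$ is an α-potential with $\alpha=1$. One sample costs at most $JL$ queries to $f$.

Let $\pi$ be an $\epsilon$-NE. Put $x_j=\frac1J\sum_l\pi_{l,j}$ and $a_j^*=h_j(G(x))$. Under $a\sim\pi$, the quantity $s_{x^{-l}(a)}(z)+1/A$ is an average of $(J-1)n_0$ independent indicators. Its mean is within $1/J$ of $s_x(z)+1/A$. For $J\ge2/\iota$, Hoeffding's inequality gives
$$\mathbb P\big[\max_z|s_{x^{-l}(a)}(z)-s_x(z)|>\iota\big]\le2Q^{DL}e^{-(J-1)n_0\iota^2/2}.$$
We choose $J$, independently of $D$, so that this is at most $1/L$.

Let $e_{l,j}=\mathbb P[h_j(G(x^{-l}(a)))\ne a_j^*]$. By Lemma 6(b), these probabilities have average at most $4/L$. Agent $(l,j)$ does not affect $x^{-l}$, so deviating to $a_j^*$ gives it value $1-e_{l,j}$. Its current value is at most $\pi_{l,j}(a_j^*)+e_{l,j}$. Averaging the equilibrium inequalities over all agents yields
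$$1-\tfrac1A-s_x(G(x))-\tfrac8L\le1-\tfrac1A-\sigma .$$
Thus $s_x(G(x))\ge2\xi$, and Lemma 6(a) produces an approximate fixed point with $L$ more queries. Since $n=Jn_0=\Theta(D)$, Fact 1 proves the theorem. ∎

## VI. Conclusion

In constrained Markov games with an α-potential, polynomially many samples suffice for every $\epsilon>\alpha$. No smaller constant multiple of α is achievable, even with two actions per agent. For linear α-potentials, damping lowers the threshold to $(1-\frac1{SA})\alpha$. This is exact for one state, and with many states the margin below α must be polynomially small. Two questions remain open: the exact exponent of $S$ in this margin, and whether an inverse-polynomial margin is achievable for α-potentials that are not linear.
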